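# The Price of Conservative Conditions in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns on a running system is often required to stay, at all times, within a factor $1-\alpha$ of the reward of a baseline policy. For average-reward Markov decision processes (MDPs), Garcelon et al. (2020) formalized this requirement in three feasible ways: through gains, in expectation, and conditionally on the executed policies. We determine the minimax regret under each condition, up to logarithmic factors. Let $N$ be the number of possible transitions, and let $B\le H$ bound the bias spans of the optimal policy and of the baseline. The condition in expectation adds $\min\{(BN+H)/\alpha,\ BN/\alpha^2\}$ to the regret. A price quadratic in $1/\alpha$, which does not arise in bandits or finite-horizon problems, is therefore unavoidable. The other two conditions add $NH/\alpha$, which can be arbitrarily larger. The lower bounds hold in ergodic MDPs with known baseline gain and bias, and the matching upper bounds do not need ergodicity.

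## 1 Introduction

A reinforcement learning (RL) agent deployed on a real system usually replaces a policy that already works. The operator accepts some exploration, provided that the accumulated reward never falls far below what this *baseline* would have earned. The guarantee slows learning down, and we call the additional regret its *price*.

In the offline setting, safety is obtained by returning to the baseline wherever data are scarce (Laroche et al., 2019). For average reward, Zurek et al. (2025) showed that rarely visited states make offline learning hard, because a policy may leak into them and fail to recover.

In the online setting, the problem was introduced for bandits by Wu et al. (2016) and extended to linear rewards by Kazerouni et al. (2017). Yang et al. (2022) gave matching upper and lower bounds for bandits and for tabular finite-horizon MDPs. If the baseline has value $\mu$ and suboptimality gap $\Delta$, the price scales as $\Delta/(\alpha\mu(\alpha\mu+\Delta))$, whether or not $\Delta$ is known. In particular, it is at most linear in $1/\alpha$. Constraints on each episode were studied by Xu et al. (2023) and Li et al. (2023).

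Much less is known for average reward. The CUCRL2 algorithm of Garcelon et al. (2020) assumes ergodicity. For constant baseline gain, it plays the baseline for $\widetilde O(\Upsilon\sqrt{SAT}/\alpha+\Upsilon^2S^2A/\alpha^2)$ steps, where the worst-case diameter $\Upsilon$ is the largest expected hitting time under any policy. The authors ask whether ergodicity and $\Upsilon$ are necessary. Without a constraint, the span of the optimal bias is the only such parameter that matters (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). One might therefore hope for a price that depends only on this span and is linear in $1/\alpha$. We know of no published lower bound on the price in this setting.

This paper shows that such a price is impossible, and that the best achievable one depends on how the constraint is written. Sec. 3 recalls the three conditions and states their minimax regret. Sec. 4 contains our main contribution, two lower bounds. The first rests on the cost of returning to the baseline, and the second on states that the learner has not yet visited. Sec. 5 gives algorithms showing that both bounds are tight. The longer proofs are in the appendix.

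## 2 Preliminaries

An MDP $M$ has $S$ states, $A$ actions, an initial state $s_1$, transitions $p(\cdot|s,a)$, and rewards in $[0,1]$ with means $r(s,a)$. Let $\Gamma(s,a)$ be the size of the support of $p(\cdot|s,a)$. As in Fruit et al. (2020), we measure the size of $M$ by a bound $N\ge\sum_{s,a}\Gamma(s,a)$. One can always take $N=S^2A$.

A decision rule $\pi$ maps states to distributions over actions. Used as a stationary policy, it has reward vector $r^\pi$, transition matrix $P^\pi$ and gain $g^\pi$. If the gain depends on the initial state, $g^\pi$ denotes its smallest value. The MDP is *ergodic* if every $P^\pi$ is irreducible. We write $sp(f)=\max f-\min f$.

**Assumption 1.** There are a scalar $g^\star$ and a vector $h^\star$ with $sp(h^\star)\le B$, where $B\ge1$, such that $g^\star+h^\star(s)=\max_a\{r(s,a)+p(\cdot|s,a)^\top h^\star\}$ for all $s$.

**Assumption 2.** The baseline $\pi_b$ satisfies $g^b+h^b=r^{\pi_b}+P^{\pi_b}h^b$ for a scalar $g^b>0$ and a vector $h^b$ with $sp(h^b)\le H$. The learner knows $\pi_b$ and $(g^b,h^b)$.

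In an ergodic MDP both spans are at most $\Upsilon$. Let $V_t^b$ be the expected reward of the baseline over the first $t$ steps. Telescoping the two equations gives, for $\tau\le t$,
$$V^b_t\le tg^b+H,\qquad V^b_t-V^b_\tau\le(t-\tau)g^\star+B. \tag{1}$$

**Learning protocol.** The learner knows the state and action spaces, the bounds $N,B,H$, and the horizon $T$. At step $t$ it observes $s_t$, chooses a decision rule $\pi_t$, and draws $a_t\sim\pi_t(\cdot|s_t)$. Its regret is $Tg^\star-\mathbb E\sum_{t\le T}r_t$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of $N$, $T$ and $1/\delta$.

## 3 Conservative Conditions in RL

The following are conditions (4), (6) and (7) of Garcelon et al. (2020). They also consider a condition on realized rewards, which they reject as infeasible.

**Gain-based condition.** With probability at least $1-\delta$,
$$\forall t\le T,\qquad\sum_{i\le t}g^{\pi_i}\ge(1-\alpha)\,t\,g^b. \tag{G}$$

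**Condition in expectation.** Averaging over all the randomness of the learning process,
$$\forall t\le T,\qquad\mathbb E\sum_{i\le t}r_i\ge(1-\alpha)V_t^b. \tag{E}$$

**Conditional condition.** Let $V(\pi_1,\dots,\pi_t)$ be the expected reward of a fresh trajectory that starts at $s_1$ and follows these rules, regarded as fixed. We call this trajectory the *replay*. With probability at least $1-\delta$,
$$\forall t\le T,\qquad V(\pi_1,\dots,\pi_t)\ge(1-\alpha)V_t^b. \tag{C}$$

Garcelon et al. adopt (C) as a substitute for (E) that can be checked from data.

For each condition, define the minimax regret over the problems of size at most $N$ that satisfy Asm. 1 and 2 with $g^b\ge1/3$. The algorithm must meet the condition on every such problem.

**Proposition 1.** *There is a numerical constant $c_0$ such that the following holds whenever $N,1/\alpha\ge c_0$, $\;H\ge B\ge c_0\ln N$, $\;T\ge BN$ and $\delta\le1/10$. The minimax regret under (E) is*
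$$\widetilde\Theta\left(\min\left\{T,\ \sqrt{BNT}+\min\Big\{\frac{BN+H}{\alpha},\ \frac{BN}{\alpha^2}\Big\}\right\}\right).$$
*The minimax regret under (G), and under (C), is*
$$\widetilde\Theta\left(\min\left\{T,\ \sqrt{BNT}+\frac{NH}{\alpha}\right\}\right).$$

The three prices agree when $H=B$. As $H$ grows, the price of (E) increases more slowly, by a factor $N$, and it stops increasing at $H=BN/\alpha$. With no restriction on $H$, condition (E) permits regret of order $\sqrt T$ exactly when $\alpha\gtrsim T^{-1/4}$, up to logarithms. The corresponding threshold in bandits is $T^{-1/2}$. Conditions (G) and (C) instead force linear regret, even for constant $\alpha$.

**The expensive conditions do not imply the cheap one.** Take $S\ge1/\alpha$ states with uniform transitions. Action $0$ is the baseline and pays $1/2$, while action $1$ pays $0$. Let $\pi_1=\pi_b$, and for $t\ge2$ let $\pi_t$ choose action $1$ at $s_t$ and action $0$ elsewhere. Each such rule has gain $(1-1/S)/2$ and earns the same amount in the replay. Thus (G) and (C) hold surely, although the learner earns nothing after its first step. Our lower bounds allow such learners, while our algorithm for (G) and (C) also satisfies (E).

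**The finite-horizon case.** Episodic resets remove both sources of difficulty. They make it free to return to the baseline, and they put the learner and the replay in the same state at the start of every episode.

## 4 Lower Bounds

We first build communicating MDPs and then make them ergodic. Fix a cyclic order of the states, and let $s^+$ be the successor of $s$. The MDP $M^\zeta$ has the rewards of $M$. From $s$ it moves to $s^+$ with probability $\zeta$, and otherwise it moves as $M$ does.

**Lemma 1.** *Consider a finite family of communicating MDPs with deterministic rewards, which share their states, actions, initial state, $r^{\pi_b}$ and $P^{\pi_b}$. Suppose that the baseline is unichain and earns $1/2$ at every step from $s_1$. For every small enough $\zeta>0$, chosen independently of the algorithm:*

1. *Every $M^\zeta$ is ergodic. The pair $(g^b,h^b)$ is common to the family and is continuous at $\zeta=0$.*
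2. *The regrets of an algorithm on $M$ and on $M^\zeta$, run with the same input, differ by at most $1$.*
3. *If an algorithm satisfies (E), or (C) with $\delta\le1/10$, on $M^\zeta$, then it satisfies that condition on $M$ with right-hand side $t/2-\alpha t$ and $\delta=1/8$. The same holds for (G) if the policies of $M$ have constant gains and uniformly bounded bias spans.*

The proof is in App. A. Below, a *hard family* is a finite family of ergodic MDPs with at most $S$ states, $A$ actions and size at most $4SA$. Its members satisfy Asm. 1 and 2 with a common pair $(g^b,h^b)$ and $g^b\ge1/3$. The symbols $c_0$ and $c$ denote large and small positive numerical constants.

### 4.1 Condition in Expectation

**Proposition 2.** *Let $S,1/\alpha\ge c_0$, $\;A\ge3$, $\;H\ge B\ge c_0\ln S$ and $T\ge BSA$. There is a hard family with the following properties.*

1. *Every algorithm has regret at least $c\sqrt{BSAT}$ on some member.*
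2. *Every algorithm that satisfies (E) on the family has regret at least*
$$c\min\Big\{T,\ \frac{BSA+H}{\alpha},\ \frac{BSA}{\alpha^2}\Big\}$$
*on some member with $g^\star-g^b\ge1/10$.*

The first statement is the bound of Jaksch et al. (2010). We include it because we need it within our class of problems.

**Construction.** Let $L=\lfloor B/15\rfloor$, and let $d$ be the largest integer with $2^d+2\le S$, so that $d\le L$. The states are a *hub* $o=s_1$, a complete binary tree with $d$ levels, and two states $\oplus$ and $\ominus$. The baseline plays action $0$ everywhere. An *arm* is a leaf together with a nonzero action, and there are $k\in[SA/8,SA]$ arms. For $q\in[1/4,3/4]^k$, the MDP $M(q)$ is defined as follows.

| State | Action | Reward | Next state |
|---|---|---|---|
| hub | $0$ | $1/2$ | hub |
| hub | nonzero | $1/2$ | root |
| tree node | $0$ | $0$ | hub with probability $1/H$, otherwise unchanged |
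| inner tree node | nonzero | $1/2$ | left child for action $1$, otherwise right child |
| leaf | arm $i$ | $1/2$ | $\oplus$ with probability $q_i$, otherwise $\ominus$ |
| $\oplus$ | any | $1$ | root with probability $1/L$, otherwise unchanged |
| $\ominus$ | any | $0$ | root with probability $1/L$, otherwise unchanged |

The idea is the following. Suppose that one hidden arm has $q_i=1/2$ and the others have $q_i=1/2-\theta$, where $\theta$ is a large multiple of $\alpha$. Leaving the hub is harmless for an agent who knows the hidden arm, so $sp(h^\star)\le B$. A learner who leaves must either find that arm, at a cost of order $BSA/\alpha$, or return, at a cost of order $H$. It accumulates a margin at rate $\alpha$, so it must first wait for about $\min\{H,BSA/\alpha\}/\alpha$ steps. It learns nothing while waiting, and so it waits equally long when all the arms are excellent.

App. B gives the proof. It also shows that the $1/\alpha^2$ term in the number of baseline steps (Garcelon et al., 2020, Lem. 4) can be necessary even when the gap $g^\star-g^b$ is constant.

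### 4.2 Gain-Based and Conditional Conditions

Conditions (G) and (C) hold the learner responsible for its rules in states that it has never visited. This is an online relative of the difficulty identified by Zurek et al. (2025).

**Proposition 3.** *Let $S,H,T,1/\alpha\ge c_0$, $\;A\ge3$ and $\delta\le1/10$. There is a hard family with a common transition kernel and $sp(h^\star)=0$ such that every algorithm satisfying (G) on the family, or (C) on the family, has regret at least $c\min\{T,SH/\alpha\}$ on some member.*

*Proof.* Set $m=S-1$, $\;H'=\min\{H,T/100\}$ and $n=\lfloor\min\{T,mH'/(4000\alpha)\}\rfloor$. For large $c_0$ we have $n\ge80H'$ and $n\ge c\min\{T,SH/\alpha\}$.

**Step 1: the family.** There is a hub $o=s_1$, and there are $m$ *rooms*. The baseline plays action $0$, and actions beyond $2$ are copies of action $0$. The family is indexed by $z\in\{1,2\}^m$.

- At the hub, action $0$ pays $1/2$ and stays. Actions $1$ and $2$ pay $2/3$. They lead to a uniformly random room with probability $4/H'$, and otherwise they stay.
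- In room $i$, action $z_i$ pays $2/3$ and the other actions pay $0$. Every action leads to the hub with probability $1/H'$, and otherwise stays.

For every $\zeta$ we have $g^\star=2/3$ and $h^\star=0$. At $\zeta=0$ the baseline has gain $1/2$ and span $H'/2<H$. Every policy reaches the hub in expected time at most $H'$, so it has constant gain and bias span at most $2H'$. The perturbed MDPs have size at most $2S+3SA\le4SA$. By Lem. 1 we may work at $\zeta=0$. Draw $z$ uniformly.

**Step 2: flow balance.** Let $y_t=\pi_t(\{1,2\}|o)$. For (C), let $x_t$ be the probability that the replay is in a room at step $t$. For (G), let $x_t$ be the stationary probability of the rooms under $\pi_t$. In both cases $x_t$ is a function of the rules alone, and it is spread evenly over the rooms.

For (C) we have $x_1=0$ and $H'(x_{t+1}-x_t)=4(1-x_t)y_t-x_t$. For (G) we have $4(1-x_t)y_t=x_t$. With $X_t=\sum_{i\le t}x_i$, both cases give
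$$\sum_{i\le t}(1-x_i)y_i\le\frac{X_t+H'}{4},\qquad\text{and hence}\qquad\sum_{i\le t}y_i\le\frac{5X_t+H'}4. \tag{2}$$

Let $\sigma$ be the first step $t$ at the end of which one of the following holds:

- $X_t>H'+24\alpha n$;
- the learner has made at least $m/4$ entries into rooms;
- $t=n$.

**Step 3: unvisited rooms are costly.** By step $\sigma$ the learner has observed rewards in fewer than $m/4$ rooms. Let $z'$ be obtained from $z$ by flipping the coordinates of all the other rooms. Given the history through step $\sigma$, the vectors $z$ and $z'$ are equally likely.

Averaged over the rooms and over $z,z'$, any rule earns at most $\frac14\cdot\frac23+\frac34\cdot\frac13=\frac12-\frac1{12}$. By (2), the left-hand side of the condition at time $\sigma$, averaged over $z$ and $z'$, is at most
$$\frac\sigma2+\frac16\sum_{i\le\sigma}(1-x_i)y_i-\frac{X_\sigma}{12}\ \le\ \frac\sigma2-\frac{X_\sigma-H'}{24}.$$
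If $X_\sigma>H'+24\alpha n$, this is less than $\sigma/2-\alpha\sigma$, so the condition fails for $z$ or for $z'$. Therefore $\mathbb P(X_\sigma>H'+24\alpha n)\le2\cdot\frac18=\frac14$.

**Step 4: the learner stays with the baseline.** Since $X_\sigma\le H'+24\alpha n+1$, Eq. (2) gives $\sum_{t\le\sigma}y_t\le Y:=30\alpha n+2H'$. In expectation, the first $\sigma$ steps thus contain at most $Y$ plays of actions $1,2$ at the hub, at most $4Y/H'$ entries into rooms, and at most $4Y$ steps inside rooms.

We have $4Y/H'\le0.03m+8\le m/16$. By Markov's inequality, the learner makes $m/4$ entries by step $\sigma$ with probability at most $1/4$. Together with Step 3, this gives $\mathbb P(\sigma=n)\ge1/2$. The expected number of steps with reward $1/2$ at the hub is then at least $n/2-5Y\ge n/4$. Each such step costs $1/6$, and no reward exceeds $g^\star$. The regret, averaged over $z$, is at least $n/24$. ∎

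On this family, an unconstrained learner has regret at most $S$, since it need make at most one mistake per room. By Lem. 2 below, regret $\widetilde O(S/\alpha)$ is possible under (E) for every $H$. The gap between (E) and the other two conditions is therefore unbounded, even when the dynamics are known.

## 5 Matching Algorithms

### 5.1 Leaving the Baseline at a Random Time

Condition (E) can be enforced without estimating its left-hand side and without any bound on $H$. We randomize the waiting time of the budget-first strategy (Wu et al., 2016; Yang et al., 2022).

**Lemma 2.** *Suppose that an algorithm has regret at most $R(x)$ over its first $x\le T$ steps, from any state. Assume that $R$ is nondecreasing and $R(x)/x$ is nonincreasing. Let $n$ satisfy*
$$\sum_{x=1}^n\frac{R(x)+B}{x}\le\alpha g^bn.$$
*Draw $\tau$ uniformly from $\{1,\dots,n\}$, play the baseline for $\tau$ steps, and then run the algorithm. This strategy satisfies (E) and has regret at most $n+R(T)$.*

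*Proof.* Let $\rho(x)=(R(x)+B)/(xg^b)$, which is nonincreasing. Fix $t$ and condition on $\tau$. If $\tau\ge t$, the expected reward is $V_t^b$.

Otherwise put $x=t-\tau$. The last $x$ steps earn at least $\max\{0,xg^\star-R(x)\}$ in expectation. Since $g^\star\ge g^b$,
$$xg^\star-R(x)\ge(1-\rho(x))(xg^\star+B).$$
By (1), these steps earn at least $(1-\rho(x))(V^b_t-V^b_\tau)$. The total is therefore at least $(1-\rho(x))V_t^b$. Averaging over $\tau$, the relative loss is at most $\frac1n\sum_{x\le n}\rho(x)\le\alpha$. The regret bound is immediate. ∎

For weakly communicating MDPs with known rewards and known $B$, Zamir et al. (2026) obtain regret $\widetilde O(\sqrt{BSAx}+BS^2A)$ at horizon $x$. With the doubling trick, Lem. 2 turns this into a price of $\widetilde O(BSA/\alpha^2+BS^2A/\alpha)$ when $g^b\ge1/3$. The rewards in Prop. 2 are known, so its term $BSA/\alpha^2$ is tight in $S$ and $A$ separately, even for dense MDPs.

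### 5.2 A Staged Algorithm

The remaining upper bounds come from one algorithm, shown in Fig. 1. It combines span-constrained optimism (Bartlett and Tewari, 2009; Fruit et al., 2018), doubling episodes (Jaksch et al., 2010), and an explicit choice between exploring and exploiting (Kearns and Singh, 2002).

Let $\delta_0=\min\{\delta/2,1/T\}$ and $\iota=\ln(4S^2AT^2/\delta_0)$. Suppose that $(s,a)$ has $n$ recorded samples, with empirical estimates $(\widehat r,\widehat p)$. A mean reward $\widetilde r\in[0,1]$ and a distribution $\widetilde p$ are *plausible* if $n=0$, or if
$$|\widetilde r-\widehat r|\le\sqrt{\iota/n}\qquad\text{and}\qquad n\,\mathrm{KL}(\widehat p\,\|\,\widetilde p)\le|\mathrm{supp}\,\widehat p|\;\iota.$$
Let $Q^+_f(s,a)$ and $Q^-_f(s,a)$ be the largest and smallest plausible values of $\widetilde r+\widetilde p^\top f$. Shift $h^b$ into $[0,H]^S$. Set $W=H+2B$ and $\beta=c_1BN\iota^2$, where $c_1$ is a large numerical constant.

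> **Input:** a parameter $K\ge\beta+H+1$.
>
> **For** stages $j=0,1,\dots$, set $\eta=2^{-j}$. The stage lasts $n_j=\lceil8K2^j/(\alpha g^b)+\beta4^j\rceil$ steps and consists of episodes of the following form.
>
> 1. Update $Q^\pm$. Let $(\bar g,v)$ maximize $\bar g$ over $v\in[0,B]^S$, subject to $\max_aQ^+_v(s,a)\ge v(s)+\bar g$ for all $s$. Set $\gamma=\bar g-\eta$.
> 2. **If** $\gamma\le g^b$, play $\pi_b$ until the stage ends, without recording samples.
> 3. **Otherwise** find $u\in[0,W]^S$ such that, for all $s$,
> $$u(s)=\max\big\{h^b(s),\ \min\{W,\ \max_aQ_u^-(s,a)-\gamma\}\big\}.$$
> Let $\underline\pi$ follow $\pi_b$ where $u=h^b$, and be greedy for $Q^-_u$ elsewhere. Set the mode to *exploit*.
> 4. At each step, set the mode to *explore* if $(u-v)(s_t)\le H$, and to *exploit* if $(u-v)(s_t)\ge H+B$. Otherwise keep the mode.
> 5. In exploit mode, use $\pi_t=\underline\pi$. In explore mode, use the rule that is greedy for $Q_v^+$ at $s_t$ and equals $\underline\pi$ elsewhere. Record the sample.
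> 6. End the episode when the stage ends, or when some pair has gained $\max\{1,n\}$ samples, where $n$ is its count at the start of the episode.
>
> **Figure 1:** The staged algorithm.

The maximizer in line 1 exists by compactness, and $0\le\bar g\le1$. The fixed point in line 3 exists by Brouwer's theorem.

The vector $u$ certifies that $\underline\pi$ is safe from every state, including unvisited ones. The two thresholds in line 4 ensure that each completed run of exploration raises $u-v$ by at least $B$, which pays for switching modes.

### 5.3 Regret Guarantees

**Proposition 4.** *Under Asm. 1 and 2, there is a numerical constant $c_2$ such that the following holds.*

1. *With $K=\beta+H+1$, the staged algorithm satisfies (E) and has regret $\widetilde O\big(\sqrt{BNT}+(BN+H)/(\alpha g^b)\big)$.*
2. *With $K=c_2WN\iota^3$, it satisfies (G), (E) and (C) simultaneously and has regret $\widetilde O\big(\sqrt{BNT}+(B+H)N/(\alpha g^b)\big)$.*
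3. *The unconstrained variant, which has no stages and is always greedy for $Q_v^+$, has regret at most $2\sqrt{\beta x}$ over its first $x\le T$ steps, from any state.*

The proof is in App. C.

*Proof of Prop. 1.* For the lower bounds, apply Prop. 2 and 3 with $A=3$ and $S=\lfloor N/12\rfloor$. Among the upper bounds, $T$ is attained by playing the baseline. Lem. 2 with $R(x)=2\sqrt{\beta x}$ gives $\widetilde O(\sqrt{BNT}+BN/\alpha^2)$ under (E). The remaining bounds are the first two statements of Prop. 4. ∎

## 6 Conclusion

We determined the price of the three conservative conditions for average-reward RL. Given a bound on the optimal bias span, neither ergodicity nor the worst-case diameter is needed. The bias span of the baseline, however, cannot be ignored. Removing it from the bound makes the price of (E) quadratic in $1/\alpha$, and makes sublinear regret impossible under (G) and (C).

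Our characterization is in terms of $N$. For dense MDPs, the coefficient of $H/\alpha$ under (G) and (C) is only located between $S$ and $S^2A$. The staged algorithm also requires $B$ as an input, which CUCRL2 does not, and we make no claim about its computational cost.

## A Ergodic Perturbation

*Proof of Lem. 1.* The cycle makes every policy irreducible. The perturbed baseline chain is the same across the family. Its gain and normalized bias solve a linear system that is nonsingular at $\zeta=0$, because the chain is unichain. They are therefore continuous there.

Trajectories in $M$ and $M^\zeta$ can be coupled to agree for $T$ steps with probability at least $1-\zeta T$. Hence probabilities of events change by at most $\zeta T$. The expected total reward of an algorithm, or of a fixed sequence of rules, changes by at most $\zeta T^2$.

If $(g,h)$ solves an evaluation or optimality equation in $M$, then it solves the corresponding equation in $M^\zeta$ up to an error $\zeta\,sp(h)$. So the corresponding gain changes by at most $\zeta\,sp(h)$. A communicating MDP has a solution of the optimality equation, so this applies to $g^\star$.

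All these errors vanish with $\zeta$, uniformly over algorithms. The claims follow because $(1-\alpha)t/2$ exceeds $t/2-\alpha t$ by at least $\alpha/2$. ∎

## B Lower Bound for the Condition in Expectation

We prove Prop. 2. The family consists of the MDPs $M(q)^\zeta$ for the finitely many vectors $q$ used in Steps 3–5. These vectors do not depend on the algorithm. They all lie in $[1/4,3/4]^k$ and have $\max_iq_i\ge1/2$.

**Step 1: the family is hard.** Each pair has at most three successors. At $\zeta=0$ the baseline has gain $1/2$. Its bias is $0$ at the hub, $-H/2$ on the tree, and $(-H\pm L)/2$ at $\oplus,\ominus$. Its span is $(H+L)/2<H$, so Asm. 2 holds for small $\zeta$.

We now bound $sp(h^\star)$. At $\zeta=0$, any policy that avoids action $0$ reaches the root in expected time at most $d+L\le2L$. From the root, any given state $y\ne o$ can be reached in expected time at most $8L$. For small $\zeta>0$, such a state can thus be reached from any $x$ in expected time at most $11L$. Telescoping the optimality equation up to the hitting time gives
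$$h^\star(y)-h^\star(x)\le11L\qquad\text{for all }x\text{ and all }y\ne o.$$

It remains to bound $h^\star(o)$ from above. If a nonzero action is optimal at $o$, then $h^\star(o)\le1/2+\max_{y\ne o}h^\star(y)$. Otherwise the optimality equation reads $\zeta\,(h^\star(o)-h^\star(o^+))=1/2-g^\star$. Consider a policy that avoids action $0$ and goes from the root to a best arm. At $\zeta=0$ its bias span is at most $4L$ and its gain is
$$\frac12+\Big(\max_iq_i-\frac12\Big)\frac{L}{L+d}\ \ge\ \frac12+\frac12\Big(\max_iq_i-\frac12\Big). \tag{3}$$
Thus $g^\star\ge1/2-4L\zeta$ in the perturbed MDP, which gives $h^\star(o)\le h^\star(o^+)+4L$.

In both cases $sp(h^\star)\le15L\le B$. Letting $\zeta\to0$ along a subsequence shows that $M(q)$ also satisfies Asm. 1. By Lem. 1 we work at $\zeta=0$ from now on.

**Step 2: three tools.** Let the $j$-th pull select arm $i_j$ at time $\tau_j$. It is followed by an excursion of $\ell_j$ steps in $\oplus$ or $\ominus$. The lengths $\ell_j$ can be drawn in advance as independent geometric variables with mean $L$. Each is independent of the history up to its pull and of the outcome of that pull. Moreover, $\mathbb E\min\{\ell_j,x\}\ge L/2$ for $x\ge L$.

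*Reward identity.* Let $Z_t$ count the plays of action $0$ in the tree up to step $t$. Then
$$\frac t2-\mathbb E\sum_{i\le t}r_i=\frac12\,\mathbb EZ_t+\mathbb E\sum_{j:\tau_j\le t}\Big(\frac12-q_{i_j}\Big)\min\{\ell_j,\,t-\tau_j\}. \tag{4}$$
Under (E), Lem. 1 bounds this quantity by $\alpha t$.

*A hidden arm.* This is the argument of Auer et al. (2002). Let a uniformly random arm $I$ have parameter $q_0+\theta$ and the others $q_0$, both in $[1/4,3/4]$. Then
$$\mathbb P(\tau_j\le T,\ i_j=I)\le\frac1k+2\theta\sqrt{\frac jk}\le\frac1{25}\qquad\text{for }j\le\frac{k}{10^4\theta^2}. \tag{5}$$
To see this, stop the history when the $j$-th arm is chosen, or at time $T$. Let $\mathbb P_i$ be its law when $I=i$, and $\mathbb P_0$ its law when all parameters equal $q_0$. If $\nu_i$ counts the observed outcomes of arm $i$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{16}3\theta^2\,\mathbb E_0\nu_i$ and $\sum_i\nu_i\le j$. Pinsker's and Jensen's inequalities give (5).

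*The cost of delay.* Suppose that $\max_iq_i=3/4$ and $64B\le n\le T$. Suppose also that, with probability at least $1/2$, no arm with $q_i>1/2$ is pulled in the first $n$ steps. Then
$$\text{the regret is at least }n/32. \tag{6}$$
Indeed, let $\sigma$ be the number of steps before the first such pull, capped at $n$. Let $f$ equal $\pm L/2$ at $\oplus,\ominus$ and $0$ elsewhere. For $t\le\sigma$ we have $r(s_t,a_t)+p(\cdot|s_t,a_t)^\top f-f(s_t)\le1/2$. So these steps earn at most $(\mathbb E\sigma+L)/2$ in expectation. By Asm. 1, the later steps contribute at least $-B$ to the regret. By (3), $g^\star\ge5/8$. The regret is thus at least $\mathbb E\sigma/8-2B\ge n/32$.

**Step 3: the learner must wait.** Set
$$\theta=2^{12}\alpha,\qquad n=\Big\lfloor\min\Big\{\frac T2,\ \frac H{64\alpha},\ \frac{Lk}{200\theta^2}\Big\}\Big\rfloor,\qquad J=\Big\lfloor\frac n{64L}\Big\rfloor.$$
For large $c_0$ we have $\theta\le1/4$ and $n\ge64B$. Hence $n/(128L)\le J\le k/(10^4\theta^2)$.

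The probability of playing a nonzero action in the first $n$ steps is the same for all $q$. Suppose that it is at least $1/2$. Consider the hidden-arm prior with $q_0=1/2-\theta$, and take $t=2n$. All terms on the right of (4) are nonnegative, so $\mathbb EZ_t\le4\alpha n$. Each of the following events has probability at most $1/16$:

- The learner returns to the hub during the first $t$ steps. This has probability at most $\mathbb EZ_t/H$.
- $Z_t\ge n/4$. This has probability at most $16\alpha$.
- $\sum_{j\le J}(d+\ell_j)\ge n/2$. The sum has mean at most $n/32$.

With probability at least $5/16$, the learner leaves the hub by step $n$ and none of these events occurs. In that case $\tau_J\le7n/4\le t-L$.

By (5), for each $j\le J$, the probability that $\tau_j\le t-L$ and $i_j\ne I$ is at least $5/16-1/25\ge1/4$. The right-hand side of (4), averaged over $I$, is then at least
$$J\cdot\frac14\cdot\theta\cdot\frac L2\ \ge\ \frac{\theta n}{1024}=4\alpha n>\alpha t.$$
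This contradicts (E). Hence, with probability greater than $1/2$, the learner plays only the baseline for $n$ steps. For $q\equiv3/4$, Eq. (6) gives regret at least $c\min\{T,H/\alpha,BSA/\alpha^2\}$.

**Step 4: the learner must search slowly.** Now set $n=\lfloor\min\{T/2,Lk/(64\alpha)\}\rfloor\ge64B$ and $q=(1/2,1/4,\dots,1/4)$. Apply (4) with $t=2n$. Each pull of an arm $i\ne1$ in the first $n$ steps contributes at least $L/8$ in expectation. The expected number of these pulls is therefore at most $16\alpha n/L\le k/4$.

So some arm $i\ne1$ is pulled by step $n$ with probability at most $1/2$. Raising $q_i$ to $3/4$ does not change this probability. By (6), the regret on the resulting MDP is at least $c\min\{T,BSA/\alpha\}$.

The larger of the bounds from Steps 3 and 4 gives the second statement. Both final instances have gap at least $1/8$ at $\zeta=0$, and so at least $1/10$ for small $\zeta$.

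**Step 5: the unconstrained term.** Set $J=\lceil4T/L\rceil\ge k$ and $\theta=\sqrt{k/J}/100$. Use the hidden-arm prior with $q_0=1/2$. By (5) and Chebyshev's inequality, the expected time spent in excursions started by arm $I$ is at most
$$\frac{JL}{25}+T\,\mathbb P\Big(\sum_{j\le J}\ell_j\le T\Big)\le\frac T5+\frac{16T}{9J}\le\frac T4.$$
By (4), the expected reward is at most $T/2+\theta T/4$. By (3), $g^\star\ge1/2+\theta/2$. The average regret is thus at least $\theta T/4\ge c\sqrt{BSAT}$. ∎

## C Regret Bound for the Staged Algorithm

We prove Prop. 4. Write $p_t=p(\cdot|s_t,a_t)$, $\;\bar r_t=r(s_t,a_t)$ and $\Delta_tf=p_t^\top f-f(s_t)$. The current vectors and the mode are determined before the transition at step $t$. Inside expectations, we may therefore replace $\Delta_tf$ by $f(s_{t+1})-f(s_t)$.

**Step 1: confidence sets.** For $n\le T$ samples, there are at most $(ST)^i$ empirical distributions with support size $i$. Each such $\widehat p$ has probability at most $e^{-n\mathrm{KL}(\widehat p\|p)}$. The true transition is therefore implausible with probability at most $\sum_{i\ge1}(STe^{-\iota})^i\le2STe^{-\iota}$. By Hoeffding's inequality and a union bound, the true model is always plausible with probability at least $1-\delta_0$.

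Call a step *valid* if it precedes the first episode in which the true model is implausible. The expected number of invalid steps is at most $T\delta_0\le1$. Steps 2–4 concern valid steps only. On these steps $\bar g\ge g^\star$, because a shift of $h^\star$ is feasible in line 1.

Let $\varepsilon_t^2=4\Gamma(s_t,a_t)\iota/\max\{1,n\}$, where $n$ is the count of $(s_t,a_t)$ at the start of the episode. At the $i$-th recorded visit to a pair, $\max\{1,n\}\ge i/2$. Hence $\sum_t\varepsilon_t^2\le8N\iota^2$ over the recorded steps. The doubling rule also bounds the number of episodes in a stage by $1+SA\log_2(2T)\le2N\iota$.

Since $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$, every plausible pair satisfies $|\widetilde r-\bar r_t|\le\varepsilon_t$ and $\|\sqrt{\widetilde p}-\sqrt{p_t}\|_2\le\varepsilon_t$. Write
$$\widetilde p-p_t=2\sqrt{p_t}\,(\sqrt{\widetilde p}-\sqrt{p_t})+(\sqrt{\widetilde p}-\sqrt{p_t})^2.$$
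Taking the inner product with $f-p_t^\top f$ and using Cauchy–Schwarz gives
$$|Q_f^\pm(s_t,a_t)-\bar r_t-p_t^\top f|\le e_t(f):=\varepsilon_t+2\varepsilon_t\sqrt{\mathrm{Var}_{p_t}(f)}+sp(f)\,\varepsilon_t^2.$$

The next lemma is a one-step form of the usual total-variance argument (Azar et al., 2017).

**Lemma 3.** *Let $w\ge1$, $\;\eta\in(0,1]$ and $f\in[0,w]^S$. If $\Delta_tf\ge-1-e_t(f)$, then*
$$e_t(f)\le\frac{3\eta}{16}+\frac\eta{16w}\Delta_t(f^2)+\frac{82w\,\varepsilon_t^2}\eta.$$

*Proof.* Write $e=e_t(f)$. We have
$$\mathrm{Var}_{p_t}(f)=\Delta_t(f^2)+f(s_t)^2-(p_t^\top f)^2\le\Delta_t(f^2)+2w(1+e).$$
By the inequality of arithmetic and geometric means,
$$e\le\frac\eta{32}+\frac{\eta}{32w}\mathrm{Var}_{p_t}(f)+\frac{41w\varepsilon_t^2}\eta\le\frac{3\eta}{32}+\frac\eta{32w}\Delta_t(f^2)+\frac{41w\varepsilon_t^2}\eta+\frac e2.$$
Rearranging proves the claim. ∎

**Step 2: one-step inequalities.** Consider an episode with $\gamma>g^b$. At states where $u>h^b$, line 3 gives $r^{\underline\pi}+P^{\underline\pi}u\ge u+\gamma$. This covers every exploit step, since there $u(s_t)>H$. At the other states, $u\ge h^b$ and Asm. 2 give $r^{\underline\pi}+P^{\underline\pi}u\ge u+g^b$.

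At an explore step we have $u(s_t)<W$. Line 3 then implies
$$\xi_t:=u(s_t)+\gamma-Q_u^-(s_t,a_t)\in[0,W+1].$$
Moreover,
$$\gamma-\xi_t\le\bar r_t+\Delta_tu\le\gamma-\xi_t+e_t(u),\qquad\bar r_t+\Delta_tv\ge\gamma+\eta-e_t(v). \tag{7}$$
Set $\xi_t=0$ at all other steps, including baseline and invalid steps. Throughout the episode, at every state,
$$r^{\pi_t}+P^{\pi_t}u\ge u+g^b-\xi_t. \tag{8}$$
By (7), Lem. 3 applies at explore steps to $f=v$ with $w=B$, and to $f=W-u$ with $w=W$. Note that $e_t(W-u)=e_t(u)$.

**Step 3: the learner's reward.** Let $\Psi=H+v+\eta v^2/(16B)$, so that $H+v\le\Psi\le H+v+B$. By (7) and Lem. 3, an explore step satisfies
$$\bar r_t\ge\gamma-\Delta_t\Psi-82B\varepsilon_t^2/\eta. \tag{9}$$
An exploit step satisfies $\bar r_t\ge\gamma-\Delta_tu$.

Use the potential $\Psi$ in explore mode and $u$ in exploit mode. By line 4, a change of mode never decreases the potential at the current state. The potential is at least $H$ at the first step of an episode, and at most $W$ at its end. Telescoping thus loses at most $2B$ per episode.

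A baseline segment earns $g^b$ per step in expectation, up to a total loss of $H$. It occurs only when $g^b\ge\gamma\ge g^\star-\eta$, and at most once per stage. For large $c_1$, we conclude that the valid steps of any initial part of stage $j$ earn, in expectation,
$$\text{at least }\max\{g^b,\ g^\star-2^{-j}\}\text{ per step, up to a total loss of }\beta2^j+H. \tag{10}$$

For the unconstrained variant, (9) holds at every valid step with $\gamma=\bar g-\eta$, for any $\eta\in(0,1]$. Its regret over $x$ steps is thus at most $\eta x+\beta/\eta$. Taking $\eta=\sqrt{\beta/x}$ proves the third statement when $x\ge\beta$. For $x<\beta$ the statement is trivial.

**Step 4: the cost of the explore rules.** Let
$$\Phi=v-u+\frac{\eta}{16W}(W-u)^2+\frac\eta{16B}v^2,$$
so that $sp(\Phi)\le2W$. At an explore step, (7) and Lem. 3 give
$$\xi_t\le\Delta_t(v-u)-\eta+e_t(u)+e_t(v)\le\Delta_t\Phi+164W\varepsilon_t^2/\eta.$$

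Consider a maximal run of explore steps that ends with a switch to exploit within the same episode. Over this run $u-v$ increases by at least $B$. Since $sp(v)\le B$, the value of $u$ at the end is at least its value at the start. Hence $\Phi$ changes by at most $-B+B/16<0$.

Fix a step $i$ of the stage. From step $i$ on, the only other runs are one already in progress and at most one per episode. Each changes $\Phi$ by at most $2W$. Summing over the rest of the stage,
$$\mathbb E\Big[\sum_{t\ge i}\xi_t\ \Big|\ \text{history up to }s_i\Big]\le K_0:=2W(2N\iota+1)+1312\,WN\iota^2/\eta.$$

We convert this into a tail bound by the standard argument of Khasminskii. Cut the sequence $(\xi_t)$ into consecutive blocks, closing a block once its sum reaches $2K_0$. By Markov's inequality, each new block closes with conditional probability at most $1/2$. Each block has sum at most $3K_0$, because $\xi_t\le K_0$. The sum over the stage therefore exceeds $3K_0\lceil2\iota\rceil$ with probability at most $2^{-2\iota}\le\delta_0/T$.

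Consequently, with probability at least $1-\delta$, all steps are valid and every stage $j$ satisfies $\sum_t\xi_t=O(WN\iota^32^j)$.

On this event, (8) implies $g^{\pi_t}\ge g^b-\xi_t$. It also implies that, over any initial part of an episode, the replay earns at least $\sum_t(g^b-\xi_t)-W$, whatever its state distribution. Over a baseline segment, the replay loses at most $H$ relative to $g^b$ per step. For large $c_2$, the left-hand sides of (G) and (C) thus lose at most $c_2WN\iota^32^j$ relative to $g^b$ per step, over any initial part of stage $j$.

**Step 5: the conditions and the regret.** In stage $0$ we have $\gamma\le0$, so the baseline is played and all three conditions hold.

Let $t$ belong to a stage $j\ge1$. Use (10) for (E), and Step 4 for (G) and (C) when $K=c_2WN\iota^3$. In each case, the left-hand side of the condition is at least $tg^b-K2^{j+1}-1$. By (1), the right-hand side is at most $(1-\alpha)tg^b+H$. The condition follows from
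$$\alpha g^bt\ge\alpha g^bn_{j-1}\ge K2^{j+2}\ge K2^{j+1}+H+1.$$

Finally, let $j^\star$ be the last stage begun. If $j^\star\ge1$, then $\beta4^{j^\star-1}\le T$. Hence $j^\star=O(\ln T)$ and $\beta2^{j^\star}\le\beta+2\sqrt{\beta T}$. By (10), the regret is at most
$$1+\sum_{j\le j^\star}\big(2^{-j}n_j+\beta2^j+H\big)=O\Big(\sqrt{\beta T}+\frac{K\ln(2T)}{\alpha g^b}\Big).$$
Substituting the two values of $K$ completes the proof. ∎
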